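# Dual Network Simplex Pivot Sequences of Length O(n² + m)

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a feasible capacitated transshipment problem with $n$ nodes and $m$ arcs can be solved from any dual feasible basis by fewer than $2n^2+m$ dual network simplex pivots. For networks without parallel arcs this is $O(n^2)$, which is optimal as a function of $n$. The bounds of Orlin, Plotkin and Tardos are $O(m^2\log n)$ with capacities and $O(nm\log n)$ without. Our pivoting strategy is deterministic and strongly polynomial, but it is guided by an optimal solution that it computes first. For the uncapacitated problem, started from a shortest path tree, we also give a randomized strategy that needs no such guide. It uses exact real random numbers and makes $O(n^2\log^2 n)$ pivots in expectation, for arbitrary real data.

## 1 Introduction

The dual network simplex method solves the transshipment problem by moving through dual feasible spanning trees. Each pivot removes a tree arc whose flow violates a bound. This paper is about how many pivots are needed on a network with $n$ nodes and $m$ arcs.

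Orlin, Plotkin and Tardos [12] (see also [13]) gave a strategy that makes $O(nm\log n)$ pivots on uncapacitated networks and $O(m^2\log n)$ pivots on capacitated ones. For uncapacitated problems with integral demands of absolute value at most $B$, they also obtained $O(n^2\log nB)$ pivots. Armstrong and Jin [2] later reduced the running time of the capacitated method to $O(mn(m+n\log n)\log n)$.

We give two strategies.

* The first solves any feasible problem, with or without capacities, from any dual feasible basis in fewer than $2n^2+m$ pivots (Theorem 3.6). It needs no nondegeneracy assumption. The networks of [12] have no parallel arcs, and for these the bound is $O(n^2)$. Balinski's lower bound [3] shows that this order cannot be improved as a function of $n$.
* The second is randomized. It solves a feasible uncapacitated problem from a shortest path tree in $O(n^2\log^2 n)$ expected pivots (Theorem 4.7). This is smaller than $nm\log n$ when $m$ grows faster than $n\log n$.

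The strategies use different information. In [12], a scaling algorithm runs alongside the simplex method and guides it. Our first strategy runs a minimum-cost flow algorithm to completion and lets the answer guide the pivots. It therefore shows how few pivots suffice and finds them efficiently, but it is not a faster way to compute an optimal flow. The second strategy solves no auxiliary problem, and it looks at the costs only to select the entering arc.

Quadratic bounds were known in special cases. Examples are Balinski's signature method for the assignment problem [4] and the method of Adler and Cosares [1] for a class that includes shortest path problems. There are also bounds for edge paths that need not improve the objective. The Hirsch bound holds for dual transportation polyhedra [3] and for the dual polyhedra of complete networks [1]. For general uncapacitated networks, Borgwardt, Finhold and Hemmecke [5] bounded the diameter by $\min\{(n-1)m,\,n^3/6\}$. Our first strategy gives improving paths of length at most $2(n-1)^2$ in these polyhedra (Corollary 3.7).

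Steering toward a known target is standard in diameter proofs [3, 5]. Kukharenko and Sanità [10] and Sanità [14] use the difference between the target and the current solution to select legal simplex pivots, as we do. Our cut argument for finding a leaving arc is a variant of [12, Lemma 4.5]. The new ingredient is a forest inside the tree, ordered by the difference between the current and the optimal prices, that preserves the progress of earlier pivots.

The second strategy is a parametric method in the sense of Gass and Saaty [9]. From [12] it takes the idea of overestimating every demand except that of the root. From [11, 12] it takes the treatment of arcs with large flow. Random parametric paths have been analyzed for totally unimodular programs in [6, 7], with pivot bounds that are at least cubic in the dimension. Our gain comes from charging each pivot to a supply node that reaches the entering arc in the tree.

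Two questions remain open here. One is whether $O(m)$ pivots always suffice; for $m=O(n)$ we gain only a logarithmic factor over [12]. The other is whether a nearly quadratic bound holds for the capacitated problem without an optimal solution computed in advance.

Section 2 defines the pivot step. Section 3 presents the first strategy and the lower bound. Section 4 presents the randomized strategy.

## 2 Preliminaries

A *network* is a weakly connected directed graph $G=(V,E)$ with $n\ge 2$ nodes, $m$ arcs and no loops. Parallel and opposite arcs are allowed. We are given capacities $u:E\to(0,\infty]$, costs $c:E\to\mathbf R$, and demands $b:V\to\mathbf R$ that sum to zero. A *transshipment* is a function $f$ on $E$ with $0\le f\le u$ whose net inflow at each node $v$ is $b(v)$. The problem is to find one of minimum cost. It is *uncapacitated* if all capacities are infinite. We assume throughout that it is *feasible*, that is, that a transshipment exists. We write $b(S)=\sum_{v\in S}b(v)$.

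To treat upper and lower bounds together, we associate two *darts* with each arc $e=(v,w)$. The forward dart goes from $v$ to $w$ and has cost $c(e)$, flow $f(e)$ and bound $u(e)$. The backward dart goes from $w$ to $v$ and has cost $-c(e)$, flow $-f(e)$ and bound $0$. For a dart $a$ we denote these quantities by $c(a)$, $f(a)$ and $u(a)$, and we denote the reverse dart by $\bar a$. The constraints $0\le f\le u$ say that $f(a)\le u(a)$ for every dart. Note that $u(a)+u(\bar a)>0$.

Given prices $p:V\to\mathbf R$, the *reduced cost* of a dart $a=(v,w)$ is $c_p(a)=c(a)+p(v)-p(w)$. We say that $p$ *certifies* a transshipment $f$ if $c_p(a)\ge0$ for every dart with $f(a)<u(a)$.

**Theorem 2.1** [8] A transshipment is optimal if and only if some price function certifies it.

A *basis* consists of a spanning tree $T$ and, for each arc outside $T$, a choice of one of its darts with a finite bound. The chosen dart is *saturated* and its reverse is *open*. We denote the basis by $T$ as well. The *basic flow* $f^T$ is the unique function that meets the demands and equals $u$ on the saturated darts. The *basic prices* $p$ give every tree dart reduced cost zero.

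The basis is *dual feasible* if all open darts have nonnegative reduced cost. A tree dart $a$ is *violated* if $f^T(a)>u(a)$. A dual feasible basis with no violated dart is *optimal*.

```
procedure PIVOT(a);
    {the basis T is dual feasible and a is a violated tree dart}
    S ← the side of T − a that contains the tail of a;
    a' ← an open dart leaving S whose reduced cost δ is smallest;
    exchange the arc of a for the arc of a' in T, and make a saturated;
    subtract δ from the price of every node of S;
end.
```
*Figure 1: The pivot step.*

Figure 1 shows the ordinary dual simplex pivot, which preserves dual feasibility. The *entering* dart $a'$ exists, since otherwise the supply $-b(S)$ would exceed the sum of the bounds of the darts leaving $S$. Every exchange counts as a pivot, including those with $\delta=0$. An arc cannot move from one bound to the other without entering the tree.

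We break ties by the usual perturbation. Number the open darts of the initial basis. Add $2^i\varepsilon$ to the cost of the $i$th, and subtract it from the cost of its reverse. For small $\varepsilon>0$, no cycle of distinct arcs has cost zero, and cycles of nonzero cost keep their sign.

The reduced cost of a nontree dart is the cost of its fundamental cycle. So the initial basis remains dual feasible, and every basis that is dual feasible for the new costs is dual feasible for the old ones. Basic flows do not depend on costs. Hence pivots and optimal bases for the new costs are also pivots and optimal bases for the old ones. The perturbation can be implemented by comparing pairs of numbers lexicographically. We may therefore assume:

**(N)** In a dual feasible basis, every open dart has positive reduced cost.

Every transshipment $f$ satisfies $f(a)\ge f^T(a)$ on the open darts. Its cost exceeds that of $f^T$ by $\sum_{a\text{ open}}c_p(a)(f(a)-f^T(a))$. Thus, under (N), the flow of an optimal basis is the only optimal transshipment.

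## 3 A strategy guided by an optimal solution

In this section $f^*$ is an optimal transshipment and $p^*$ is a price function that certifies it. The flow $f^*$ is fixed, while $p^*$ will occasionally be changed. Let $T$ be the current dual feasible basis and $p$ its prices.

The *height* of a node is $h(v)=p(v)-p^*(v)$. For every dart $a=(v,w)$,

$$c_p(a)=c_{p^*}(a)+h(v)-h(w). \tag{1}$$

The dart is *descending* if $h(v)>h(w)$.

An open dart $a$ is *wanted* if $f^*(a)>f^T(a)$. The tail of a wanted dart is a *sender* and its head is a *receiver*; a node may be both. If no dart is wanted, then $f^T$ and $f^*$ agree outside the tree. In that case they are equal and the basis is optimal.

**Lemma 3.1** Every wanted dart is descending. Every descending tree dart $a$ satisfies $f^*(a)=u(a)$.

*Proof:* If $a$ is wanted, then $f^*(\bar a)<f^T(\bar a)=u(\bar a)$, so $c_{p^*}(a)\le0$. By (N) we have $c_p(a)>0$, and (1) shows that $a$ is descending.

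If $a$ is a descending tree dart, then $c_p(a)=0$ and (1) gives $c_{p^*}(a)<0$. Since $p^*$ certifies $f^*$, we get $f^*(a)=u(a)$. ∎

The strategy pivots only on descending darts. Such pivots never enlarge the set of wanted darts.

**Lemma 3.2** A pivot on a descending violated dart creates no wanted dart. If the entering dart is descending after the pivot, then it was wanted before the pivot.

*Proof:* Let $a$ leave and $a'$ enter. The only new open dart is $\bar a$. Its basic flow is $-u(a)=f^*(\bar a)$ by Lemma 3.1, so it is not wanted. The other darts that are open after the pivot keep their flows.

If $a'$ was not wanted, then $f^*(a')=-u(\bar a')<u(a')$. By Lemma 3.1 it is not descending in the new tree. ∎

The next lemma supplies the leaving darts.

**Lemma 3.3** Suppose that a node set $X$ contains a sender and no receiver, and that every tree dart leaving $X$ is descending. Then one of these tree darts is violated.

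*Proof:* The function $f^*-f^T$ is a circulation, so its sum over the darts leaving $X$ is zero.

A saturated dart leaving $X$ contributes zero, because its reverse is an open dart that enters $X$ and so is not wanted. An open dart leaving $X$ contributes a nonnegative amount. Some wanted dart has its tail in $X$. Its head is a receiver, so it leaves $X$ and contributes a positive amount.

Hence some tree dart $a$ leaving $X$ has $f^T(a)>f^*(a)$. By Lemma 3.1, $f^*(a)=u(a)$. ∎

### 3.1 The procedure ATTACH

Besides the basis, we maintain a rooted spanning forest $F$, represented by parent pointers. It has the following properties.

**F1.** Every edge of $F$ is an arc of $T$.

**F2.** If $v$ is not a root, then $h(v)\le h(\mathit{parent}(v))$.

**F3.** Every receiver is a root.

The procedure ATTACH (Figure 2) is given a root $s$ that is a sender and not a receiver. It moves pieces of the component of $s$ to other components of $F$, and it pivots when no piece can be moved. It stops when $s$ itself has acquired a parent or has ceased to be a sender.

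```
procedure ATTACH(s);
    while s is both a root of F and a sender do begin
        X ← the node set of the component of F rooted at s;
        if some tree dart (x,z) leaving X is not descending
            then parent(x) ← z
            else call PIVOT(a) for a violated tree dart a leaving X;
    end;
end.
```
*Figure 2: Procedure ATTACH.*

Call a pivot *special* if its entering dart is descending immediately after the pivot, and *ordinary* otherwise.

**Theorem 3.4** Suppose that F1–F3 hold and that $s$ is a root, a sender, and not a receiver. Then ATTACH($s$) pivots only on descending violated darts, preserves F1–F3, and makes at most $n-1$ ordinary pivots.

*Proof:* We check the invariants one step at a time. By Lemma 3.2 no node becomes a receiver. So by F3 and the assumption on $s$, the set $X$ never contains a receiver.

Consider the assignment $\mathit{parent}(x)\leftarrow z$. The node $z$ lies in another component, so $F$ remains a forest. Properties F1 and F2 follow from the choice of $(x,z)$, and F3 holds because $x$ is not a receiver. If $x=s$, the procedure stops. Otherwise $x$ and its descendants leave $X$.

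Consider a pivot. All tree darts leaving $X$ are descending, and $X$ contains the sender $s$. Hence Lemma 3.3 provides a violated dart $a$. Its arc joins two components of $F$, so F1 is preserved. Each component of $F$ lies on one side of $T-a$. Height differences within components therefore do not change, which gives F2. Property F3 is preserved by Lemma 3.2. Note also that $X$ lies on the side of the tail of $a$. Thus the entering dart $(x,z)$ has $z\notin X$.

To count pivots, let $\Psi$ be the number of tree arcs with at least one end in $X$, measured just before a pivot. Then $1\le\Psi\le n-1$. The leaving arc is counted in $\Psi$, only one arc enters, and $X$ never grows. So $\Psi$ does not increase from one pivot to the next.

Now suppose that a pivot is ordinary, with entering dart $(x,z)$, and that another pivot follows in the same call. Heights do not change between the two pivots, so $(x,z)$ is still not descending at the second one. At that moment every tree dart leaving $X$ is descending. Since $z\notin X$, it follows that $x\notin X$. The entering arc is therefore not counted, and $\Psi$ has decreased.

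The ordinary pivots thus have distinct values of $\Psi$, and there are at most $n-1$ of them. ∎

### 3.2 A dual simplex algorithm with O(n² + m) pivots

It remains to find a node to which ATTACH can be applied. We obtain one by changing the optimal prices so that a sender has maximum height.

**Lemma 3.5** Let $\tau$ be the largest height of a sender. Then the prices $\hat p(v)=\max\{p^*(v),\,p(v)-\tau\}$ also certify $f^*$.

*Proof:* The heights defined by $\hat p$ are $\hat h=\min\{h,\tau\}$. Let $a=(v,w)$ satisfy $f^*(a)<u(a)$. By (1) we have $h(v)-h(w)\le c_p(a)$, and we must prove the same inequality for $\hat h$.

If $c_p(a)\ge0$, then
$$\hat h(v)-\hat h(w)\le\max\{0,\,h(v)-h(w)\}\le c_p(a).$$

If $c_p(a)<0$, then $a$ is saturated, and so $\bar a$ is wanted. Thus $w$ is a sender, and Lemma 3.1 gives $h(v)<h(w)\le\tau$. Neither height changes. ∎

```
procedure GUIDED-SIMPLEX(T);
    compute an optimal transshipment f* and prices p* that certify it;
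    make every node a root of F;
    while there is a wanted dart do begin
        s ← a sender of largest height;  τ ← h(s);
        p*(v) ← max{p*(v), p(v) − τ} for every node v;
        make s a root by reversing the pointers on the path from s to its root;
        call ATTACH(s);
    end;
end.
```
*Figure 3: Algorithm GUIDED-SIMPLEX.*

**Theorem 3.6** Given a feasible transshipment problem and any dual feasible basis, GUIDED-SIMPLEX reaches an optimal basis after at most
$$2(n-1)^2+m-n+1$$
dual simplex pivots. If the problem is uncapacitated, it makes at most $2(n-1)^2$ pivots. It uses one minimum-cost flow computation and $O(m(n^2+m))$ further operations.

*Proof:* Properties F1–F3 hold initially. Suppose that they hold at the start of an iteration. By Lemma 3.5 the new $p^*$ certifies $f^*$. Replacing $h$ by $\min\{h,\tau\}$ preserves F2.

The node $s$ now has maximum height. By F2, so does every node on the path from $s$ to its root. By Lemma 3.1, no node of maximum height is a receiver. Hence reversing the path preserves F1–F3, and $s$ satisfies the hypotheses of Theorem 3.4.

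By Lemma 3.2, each special pivot removes a wanted dart and no pivot creates one. There are $m-n+1$ open darts, so there are at most $m-n+1$ special pivots. In an uncapacitated problem there are none: an entering dart has an infinite bound, so by Lemma 3.1 it is not descending.

Each call to ATTACH changes at most $n$ pointers, so each call terminates. When it does, either $F$ has lost a component or $s$ has ceased to be a sender. The number of components never increases, and no node becomes a sender. Initially there are $n$ components. There are at most $n-1$ senders, since a node of minimum height is not a sender. So there are at most $2(n-1)$ calls, and by Theorem 3.4 at most $2(n-1)^2$ ordinary pivots. At the end no dart is wanted, and the basis is optimal.

Each pivot, each pointer change in ATTACH, and the preparation of each call takes $O(m)$ operations. This gives the time bound. ∎

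The initial computation can be done in strongly polynomial time, for example by Orlin's algorithm [11].

**Corollary 3.7** Fix a node $r$, and let
$$P=\{p:\ p(r)=0,\ \ p(w)-p(v)\le c(e)\text{ for all }e=(v,w)\in E\}.$$
For every linear objective that is bounded above on $P$, every vertex of $P$ is joined to a maximizing vertex by a strictly improving path of at most $2(n-1)^2$ edges.

*Proof:* Write the objective as $\sum_v b(v)p(v)$, choosing $b(r)$ so that $b(V)=0$. By linear programming duality, the uncapacitated problem with demands $b$ is feasible. The given vertex is the price vector of a dual feasible tree, to which we apply Theorem 3.6.

A pivot has $b(S)<0$ and changes the objective by $-\delta\, b(S)$, where $\delta$ is computed from the unperturbed costs. If $\delta=0$, the vertex does not change. If $\delta>0$, the pivot traverses an edge of $P$ and increases the objective. ∎

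### 3.3 A matching lower bound

Both terms of the bound $O(n^2+m)$ are needed. For the term $m$, join two nodes by $m$ parallel arcs with unit capacities and distinct costs, and send $m-\frac12$ units. Start with the cheapest arc in the tree and all other arcs at zero. A pivot fixes at most one arc at its capacity, so $m-1$ pivots are required.

The quadratic lower bound is due to Balinski [3]. We include a short proof for completeness.

**Theorem 3.8** [3] For every $k$ there is a feasible uncapacitated problem with $2k$ nodes and no parallel arcs, and a dual feasible tree, from which every pivot sequence to an optimal tree has length at least $(k-1)^2$.

*Proof:* Take nodes $s_1,\dots,s_k,t_1,\dots,t_k$ and all arcs $(s_i,t_j)$, with costs $-ij$. Identify each arc with the pair $(i,j)$.

Let $i<i'$ and $j<j'$. If $(i,j')$ and $(i',j)$ have reduced cost zero, then the reduced costs of $(i,j)$ and $(i',j')$ sum to $-(i'-i)(j'-j)<0$. So the $2k-1$ arcs of a dual feasible tree form a chain in the product order. Such a chain is a monotone lattice path from $(1,1)$ to $(k,k)$. A pivot replaces one point of the path, and hence changes the sum of the first coordinates by one.

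The path through $(1,k)$ has reduced costs $(i-1)(k-j)$, and the path through $(k,1)$ has reduced costs $(k-i)(j-1)$. Both are dual feasible. Start from the first, and choose the demands so that the second carries one unit on each arc. The second is then the only optimal tree. The two sums of first coordinates differ by $(k-1)^2$. ∎

## 4 A randomized pivoting strategy

In this section the problem is uncapacitated, so a basis is just a tree. We fix a root $r$. The initial tree is a *shortest path tree*, that is, a dual feasible tree whose arcs all point away from $r$. Such a tree exists if every node is reachable from $r$ and there is no negative cycle.

The strategy starts with demands that are too large and decreases them toward $b$ along random line segments. It keeps the tree optimal for the current demands. Section 4.1 counts the pivots on one segment, and Section 4.2 chooses the segments.

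### 4.1 Pivots along a random segment

We index demand vectors by $V\setminus\{r\}$ and let the root balance them. Inequalities between vectors are meant in every coordinate.

For a tree arc $e$, let $S_e$ be the set of nodes that $e$ separates from $r$. The arc is *downward* if it enters $S_e$ and *upward* otherwise. Under demands $\beta$, its basic flow is
$$\beta(S_e)\ \text{ if $e$ is downward},\qquad -\beta(S_e)\ \text{ if $e$ is upward}. \tag{2}$$

Every $\beta\ge b$ is feasible, since the extra demand can be sent along the initial tree. So $\beta$ has an optimal tree and, by (N), a unique optimal flow $f_\beta$.

Call $\beta$ *generic* if $\beta(S)\ne0$ for every nonempty $S\subseteq V\setminus\{r\}$. In that case the support of $f_\beta$ is the only optimal tree, and we denote it by $T(\beta)$. By (2), this tree depends only on the signs of the sums $\beta(S)$.

**Lemma 4.1** If $\beta,\beta'\ge b$, then $|f_\beta(e)-f_{\beta'}(e)|\le\|\beta-\beta'\|_1$ for every arc $e$.

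*Proof:* The segment from $\beta$ to $\beta'$ splits into finitely many closed intervals, on each of which one tree is optimal. Apply (2) on each interval and add. ∎

A directed segment of vectors $\gamma>b$ is *regular* if:

* no coordinate increases along it;
* no sum $\gamma(S)$ with $S\neq\emptyset$ is identically zero on it; and
* no two of these sums vanish at the same point.

A vector $\gamma>b$ is a *breakpoint* if exactly one nonempty set $S$ has $\gamma(S)=0$, and $S=S_e$ for an arc $e$ of the tree that is optimal at nearby vectors with positive sum on $S$. We call $S$ the *set of the breakpoint*.

**Lemma 4.2** Along a regular segment, the optimal tree changes only at breakpoints. At a breakpoint the arc $e$ is downward and has negative basic flow under the true demands $b$. The pivot that removes $e$ produces the next optimal tree.

*Proof:* Away from breakpoints, all flows in (2) stay positive.

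At a breakpoint, the flow on $e$ was positive while $\gamma(S)$ was positive, so $e$ is downward. Its flow under $b$ is $b(S)<\gamma(S)=0$. The pivot gives a dual feasible tree in which the entering arc leaves $S$, and so has flow $-\gamma(S)$. At the breakpoint the two trees carry the same flow, which is positive on their common arcs. Hence the new tree is optimal just beyond the breakpoint. ∎

Given $T(\beta)$, let SLIDE($\beta,\beta'$) be the procedure that follows the segment from $\beta$ to $\beta'$ and pivots whenever the flow (2) on a tree arc reaches zero. Suppose that the segment is regular and has generic endpoints. By Lemma 4.2, the procedure then makes only dual simplex pivots for the true problem, and it ends with $T(\beta')$.

To count these pivots, suppose that we are given the following.

* A set $A$ of arcs. The weak components of $(V,A)$ are called *clusters*.
* An ordered set of $k$ nodes other than $r$, called *sites*.
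* A box $Q$ of vectors $\gamma>b$.

Suppose also that every $\gamma\in Q$ has the following two properties.

**R1.** $f_\gamma(e)>0$ for every $e\in A$.

**R2.** $\gamma(C)>0$ for every cluster $C$ that contains neither $r$ nor a site.

In a tree containing $A$, a node $j$ *reaches* $v$ if there is a walk in the tree from $j$ to $v$ that uses arcs outside $A$ only in the forward direction. The *owner* of a tree arc is the first site that reaches its tail, if there is such a site.

**Lemma 4.3** Assume R1 and R2. Let $\gamma\in Q$ be a breakpoint with set $S$ and entering arc $e'$.

(a) In the new tree $e'$ has an owner $j$, and $j\in S$.

(b) Suppose that, starting from $\gamma$, only the demand of $j$ is decreased, along a regular segment in $Q$. Then $e'$ stays in the tree and $j$ remains its owner.

*Proof:* The leaving and entering arcs carry no flow at a breakpoint. By R1, neither of them belongs to $A$, and both trees contain $A$.

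(a) Let $v$ be the tail of $e'$, and let $R$ be the set of nodes that reach $v$ in the new tree. The only tree arc between $S$ and its complement is $e'$, which leaves $S$. So $R\subseteq S$, and in particular $r\notin R$. The set $R$ is a nonempty union of clusters. No tree arc enters it, so $\gamma(R)\le0$. By R2, $R$ contains a site.

(b) Suppose that the claim holds up to a later breakpoint, with set $S'$. Only the demand of $j$ changes, so $j\in S'$. The leaving arc enters $S'$ and is not in $A$. Hence $j$ reaches only nodes of $S'$. The path from $j$ to $v$ and the arc $e'$ therefore lie inside $S'$, and they survive the pivot.

After the pivot, no node outside $S'$ reaches $v$, and the tree inside $S'$ is unchanged. So the set of sites that reach $v$ has not grown and still contains $j$. ∎

Let $L=\ln(n+1)$. All our random numbers are independent and lie in $[1,2]$. Their distribution function $\Phi$ and density $\varphi$ are
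$$\Phi(x)=\frac{(n+1)^{x-1}-1}{n},\qquad \varphi(x)=L\Bigl(\Phi(x)+\frac1n\Bigr). \tag{3}$$
We assume that such numbers can be sampled exactly. Products of vectors are taken coordinatewise.

**Theorem 4.4** Let $\lambda>0$. Let $\omega(v)=\lambda$ at the $k$ sites and $\omega(v)=\lambda/n$ elsewhere. Let $\omega'$ be a vector with entries in $[\lambda/(4n^2),\,\lambda/(4n)]$. Suppose that R1 and R2 hold on $Q=[\,b+\omega',\,b+2\omega\,]$. Draw random vectors $\xi,\xi'$ according to (3), and set
$$\beta=b+\omega\xi,\qquad \beta'=b+\omega'\xi'.$$
Then the expected number of pivots in SLIDE($\beta,\beta'$) is $O(nk\log^2n)$.

*Proof:* Put $\gamma_t=(1-t)\beta+t\beta'$. Since $2\omega'<\omega$, every coordinate of $\gamma_t$ is strictly decreasing in $t$, and the segment lies in $Q$. Also,
$$\|\beta-\beta'\|_1\le D:=2(k+1)\lambda.$$

The pair $(\beta,\beta')$ has a density. Two distinct sets $S,S'$ can vanish at the same time only if $\beta(S)\beta'(S')=\beta(S')\beta'(S)$, which is a nontrivial polynomial equation. So with probability one the segment is regular and has generic endpoints. If $k=0$, there are no pivots by Lemma 4.3(a). Assume that $k\ge1$.

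Let $t_0=1-1/(4n^2)$. We first count the pivots at times $t\le t_0$. For a site $j$, let $B_j$ be the set of breakpoints in $Q$ whose entering arc gets owner $j$. Fix all the random numbers except $x=\xi(j)$, write $\gamma_t(x)$ for the resulting vector, and put
$$Z_t=\{x\in[1,2]:\gamma_t(x)\in B_j\}.$$

By Lemma 4.3(a), the set of every breakpoint in $B_j$ contains $j$. For $S\ni j$, the function $g(t,x)=\gamma_t(x)(S)$ satisfies
$$\frac{\partial g}{\partial x}=(1-t)\lambda,\qquad -D\le\frac{\partial g}{\partial t}<0 .$$
Its zeros in $[0,t_0]\times[1,2]$ therefore form the graph of an increasing function $x_S(t)$ on a possibly empty interval, with $x_S'(t)\le D/((1-t)\lambda)$. By the substitution $x=x_S(t)$, the probability of meeting $B_j$ by time $t_0$ at a breakpoint with set $S$ is
$$\int \mathbf 1[x_S(t)\in Z_t]\;\varphi(x_S(t))\,x_S'(t)\,dt .$$
Each breakpoint has exactly one set. Summing over $S$, the conditional expected number of pivots with owner $j$ by time $t_0$ is at most
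$$\int_0^{t_0}\frac{D}{(1-t)\lambda}\sum_{x\in Z_t}\varphi(x)\,dt. \tag{4}$$

Now fix $t$. For almost all values of the fixed random numbers, the segment traced by $\gamma_t(x)$ as $x$ decreases from $2$ to $1$ is regular. It lies in $Q$, and only the demand of $j$ changes along it.

Let $N_j(\gamma)$ be the number of arcs of $T(\gamma)$ owned by $j$. By Lemma 4.3(b), the arc that enters at $x\in Z_t$ stays in the tree, with owner $j$, for the rest of this segment. In particular, different points of $Z_t$ have different entering arcs. Hence, for all but finitely many $y\in[1,2]$,
$$|Z_t\cap(y,2]|\le N_j(\gamma_t(y)).$$
It follows that $|Z_t|\le n$. Integrating the same inequality against $\varphi(y)$ gives
$$\sum_{x\in Z_t}\Phi(x)\le\int_1^2N_j(\gamma_t(y))\,\varphi(y)\,dy .$$

We now apply (3) and average over the fixed random numbers. This yields
$$\mathbf E\sum_{x\in Z_t}\varphi(x)\le L\,\bigl(\mathbf E\,N_j(\gamma_t)+1\bigr).$$
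An arc has at most one owner, so $\sum_jN_j\le n-1$. The right-hand sides therefore sum, over all sites, to at most $2nL$. By (4), the expected number of pivots up to time $t_0$ is at most $2nL\,(D/\lambda)\ln(4n^2)$.

For $t\in[t_0,1]$ we repeat the argument with $x=\xi'(j)$. The only difference is that now $\partial g/\partial x=t\,\omega'(j)\ge\lambda/(8n^2)$. The interval has length $1/(4n^2)$, so it contributes at most $2nL\cdot 2D/\lambda$.

The total is at most $4n(k+1)L\,(\ln(4n^2)+2)$. ∎

### 4.2 A strongly polynomial bound on the expected number of pivots

The algorithm (Figure 4) works in rounds. Round $i$ has a scale $\lambda_i$ and a set $A_i$ of arcs whose flow is known to stay positive. An arc found to have large flow in round $i$ is first used in round $i+2$. This delay makes the data of each segment independent of the random numbers at both of its ends.

```
procedure RANDOM-SIMPLEX(T);
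    {T is a shortest path tree rooted at r}
    A_0 ← ∅;  A_1 ← ∅;  λ_{−1} ← ∞;
    for i = 0, 1, 2, ... do begin
        form the clusters of A_i;
        μ_i ← max({0} ∪ {−b(C) : C is a cluster and r ∉ C});
        if μ_i = 0 then return T;
        λ_i ← min{λ_{i−1}/(4n), 2n·μ_i};
        call a cluster C active if r ∉ C and −b(C) ≥ λ_i/(8n²);
        take the first node of each active cluster as a site;
        ω_i(v) ← λ_i if v is a site, and λ_i/n otherwise;
        draw ξ_i according to (3);  β_i ← b + ω_i ξ_i;
        if i > 0 then call SLIDE(β_{i−1}, β_i);
        A_{i+2} ← A_{i+1} ∪ {arcs of T whose flow under β_i exceeds 2n·λ_i};
    end;
end.
```
*Figure 4: Algorithm RANDOM-SIMPLEX.*

We have $\beta_0(v)\ge b(v)+2\mu_0>0$ for every $v\ne r$, so the initial tree is $T(\beta_0)$. We also have $2\omega_i<\omega_{i-1}$, so $\beta_0>\beta_1>\dots>b$.

The vectors $\xi_0,\dots,\xi_{i-2}$ determine $A_l$, $\lambda_l$, $\omega_l$ and the sites for all rounds $l\le i$. Given these vectors, the pair $(\beta_{i-1},\beta_i)$ has a density. Thus, with probability one, every segment is regular with generic endpoints, and round $i$ ends with the tree $T(\beta_i)$.

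**Lemma 4.5** Let $i\ge1$ and $e\in A_i$. Then $f_\gamma(e)>0$ whenever $b\le\gamma\le b+2\omega_{i-1}$.

*Proof:* For some $l\le i-2$ we have $f_{\beta_l}(e)>2n\lambda_l$. Since $b\le\gamma\le\beta_l$, we have $\|\beta_l-\gamma\|_1\le2n\lambda_l$. Apply Lemma 4.1. ∎

**Lemma 4.6** Let $k_i$ be the number of sites in round $i$. Then $\sum_ik_i\le12n$, and there are $O(n)$ rounds.

*Proof:* Let $C$ be active in round $i$. The flow $f_b$ sends at least $\lambda_i/(8n^2)$ units out of $C$ and uses fewer than $n$ arcs. So some arc $e$ leaving $C$ has $f_b(e)>\lambda_i/(8n^3)$.

If round $i+4$ is completed, then $\lambda_{i+4}\le\lambda_i/(4n)^4$, and hence $f_b(e)>4n\lambda_{i+4}$. By Lemma 4.1, the flow on $e$ under $\beta_{i+4}$ exceeds $2n\lambda_{i+4}$. Thus $e\in A_{i+6}$, and $C$ is not a cluster from round $i+6$ on.

So a node set is an active cluster in at most six rounds. The clusters of all rounds form a laminar family, which has fewer than $2n$ members. This proves the first claim.

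By Lemma 4.5, every $A_i$ lies in the support of $f_b$. Hence $A_{i+1}\ne A_i$ for at most $n-1$ values of $i$. Suppose that $k_i=0$ and $A_{i+1}=A_i$. Then $2n\mu_{i+1}<\lambda_i/(4n)$. So in round $i+1$ either the algorithm stops, or $\lambda_{i+1}=2n\mu_{i+1}$ and the cluster that attains $\mu_{i+1}$ is active. At most $12n$ rounds have a site, and the second claim follows. ∎

**Theorem 4.7** Given a feasible uncapacitated transshipment problem and a shortest path tree, RANDOM-SIMPLEX reaches an optimal tree by dual simplex pivots with probability one. The expected number of pivots is $O(n^2\log^2n)$.

*Proof:* By Lemma 4.6, the algorithm stops in some round $i$, with $\mu_i=0$. If $i=0$, all demands outside $r$ are nonnegative and the initial tree is optimal.

Otherwise the final tree is $T=T(\beta_{i-1})$, which contains $A_i$ by Lemma 4.5. For $e\in T\setminus A_i$, the set $S_e$ is a union of clusters that do not contain $r$. Thus $\beta_{i-1}(S_e)>b(S_e)\ge0$. So $e$ is downward, and its flow is nonnegative on the whole segment from $\beta_{i-1}$ to $b$.

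Suppose that the basic flow on some arc of $A_i$ reaches zero on this segment. At the first point where this happens, $T$ is still optimal, which contradicts Lemma 4.5. Hence $T$ is optimal for $b$.

To count the pivots in a round $i\ge1$ with $\mu_i>0$, condition on $\xi_0,\dots,\xi_{i-2}$. Let $Q=[\,b+\omega_i,\,b+2\omega_{i-1}\,]$. By Lemma 4.5, R1 holds on $Q$ for $A_i$, and hence also for $A_{i-1}$. There are two cases.

*Case 1: $\lambda_i=2n\mu_i$.* Every cluster $C$ of $A_i$ with $r\notin C$ satisfies $\gamma(C)\ge-\mu_i+\lambda_i/n>0$ on $Q$. So R2 holds for $A_i$ with no sites at all. By Lemma 4.3(a), the round makes no pivot.

*Case 2: $\lambda_i=\lambda_{i-1}/(4n)$.* Use $A_{i-1}$, the sites of round $i-1$, and $\lambda=\lambda_{i-1}$. The entries of $\omega_i$ lie in $[\lambda/(4n^2),\lambda/(4n)]$. On $Q$, a cluster $C$ that contains neither $r$ nor a site satisfies
$$\gamma(C)>-\frac{\lambda}{8n^2}+\frac{\lambda}{4n^2}>0,$$
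so R2 holds. The vectors $\xi_{i-1}$ and $\xi_i$ are independent of the conditioning. By Theorem 4.4, the conditional expected number of pivots is $O(nk_{i-1}\log^2n)$.

Summing over the rounds and applying Lemma 4.6 gives $O(n^2\log^2n)$. ∎

Each pivot takes $O(m)$ operations, and so does the remaining work of each round. The expected running time is therefore $O(mn^2\log^2n)$. The choice of the leaving arc depends only on the demands, the random numbers, and the trees visited so far.
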